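# Sharp Worst-Case Efficiency of Quantile-Matched Composites for General Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-matched composite of Chen and Lin (2022) estimates a regression mean from $J$ local quantile fits per machine. The levels may differ between machines, and the weights cancel the bias caused by asymmetric errors. We ask how much efficiency relative to least squares $J$ levels can guarantee. Let $e_J$ be the variance ratio achieved by the best levels and weights under the least favourable error law of finite variance. We prove that
$$e_J=1-\Big(\frac{\sqrt3\,\pi}{2}+o(1)\Big)J^{-2},$$
and that asymptotically least favourable laws converge to the normal law. To this order, neither asymmetry nor its correction costs anything in the worst case. With one level per machine, the guarantee is exactly $\pi^2/4-2$ if the levels may differ, and zero if they may not. For every $J$ and every law, however, six extra common levels recover all that is gained by varying the levels. For symmetric errors we give an explicit design, which guarantees 88.4% efficiency with five levels.

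## 1 Introduction

### 1.1 Problem setup and article frame

A standard argument for a robust procedure is that it can lose only a little against least squares, whatever the error distribution. The best known example is the bound $0.864$ of Hodges and Lehmann (1956).

Chen and Lin (2022) proposed a divide-and-conquer (DC) estimator in which every machine computes $J$ local linear quantile fits at its own levels. The centre combines the fits with weights that remove the bias due to asymmetry. The number $J$ determines the computation and communication required of each machine. This leads to the following question:

- *With $J$ levels per machine, what efficiency can a bias-corrected composite guarantee over all error distributions, and how much of it comes from letting the levels differ?*

Expansions for a fixed distribution do not answer the question, because the worst distribution changes with $J$. The bias correction adds a second difficulty. It amounts to treating the scale as unknown, and the sample mean is then efficient under gamma laws as well as under the normal law. Our approach is as follows:

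- *A design is viewed as a random step function. Unbiased random roundings force any unfavourable sequence of laws towards the normal or gamma family, and the members of that family are then compared exactly.*

Section 2 defines the designs, and Section 3 states the results. Section 4 describes an explicit design, and Section 5 evaluates the bounds. All proofs are in the Appendix.

### 1.2 Related works

Zou and Yuan (2008) gave a universal efficiency bound for the slopes of equally weighted composite quantile regression, in the limit of infinitely many levels. That limit has the efficiency of the Wilcoxon procedure, whose sharp bound is $0.864$. Optimal weights were studied by Koenker (1984), Bradic et al. (2011) and Zhao and Xiao (2014). The last paper shows that, for a fixed regular law, the information bound is approached as $J\to\infty$. Feng et al. (2024) optimize over all convex losses, with no budget on the number of levels.

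For nonparametric regression, Kai et al. (2010) treated symmetric errors, and Sun et al. (2013) introduced the constraint that corrects for asymmetry. The efficiency discussion of Chen and Lin (2022) covers particular distributions for small $J$, and a fixed symmetric distribution as $J\to\infty$.

The choice of levels for a given law is the optimal spacing problem of Ogawa (1951) and Eubank (1981). It is closely related to quantizer design (Cabral Farias and Brossier, 2013; Kipnis and Duchi, 2022). For the normal law it is the problem of Max (1960), and $\sqrt3\pi/2$ is the constant of Panter and Dite (1951) for that law. The extremal role of the normal and gamma laws for unquantized Fisher information is classical (Kagan et al., 1973, Chapter 13). The cosine density appears in one-bit estimation as the law that makes all thresholds equally informative (Chen and Varshney, 2010).

We borrow the duality of Elfving (1952), the variational form of Fisher information (Huber, 1964), and dithering (Roberts, 1962). We know of no earlier sharp bound in $J$ that is uniform over error laws, with or without the bias constraint.

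### 1.3 Our main contributions

1. *A sharp uniform bound.* The worst-case loss of efficiency is asymptotic to $(\sqrt3\pi/2)J^{-2}$ (Theorem 2). This also holds for composites computed on a single machine.
2. *The value of varying the levels.* Two sets of levels suffice, and they are worth at most six extra common levels (Theorem 1). When $J=1$, they raise the guarantee from $0$ to exactly $\pi^2/4-2$ (Theorem 3).
3. *An explicit guarantee.* For symmetric errors, a design in closed form gives a bound for every $J$. With five levels it exceeds the Hodges–Lehmann constant (Theorem 4).

### 1.4 Notations

Let $\mathcal S_J$ be the set of real step functions on $\mathbb R$ with at most $J$ jumps. For $\psi\in\mathcal S_J$, write
$$\int\varphi\,d\psi=\sum_u\varphi(u)\{\psi(u+)-\psi(u-)\}.$$
The variable $U$ is uniform on $(0,1)$. The letter $C$ denotes absolute constants that may change from line to line.

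## 2 Methodology

### 2.1 Model and data sets

Consider the model
$$Y=m(X)+\sigma(X)\varepsilon,$$
where $\varepsilon$ is independent of $X$ and has distribution function $F$ and density $f$. A sample of size $n$ is split into $M$ batches, with shares $p_i=n_i/n>0$.

### 2.2 The composite estimator and its variance factor

Batch $i$ computes local linear quantile estimators $\widehat m_i(x;\tau_{ij})$, $j=1,\dots,J$, with a common bandwidth. The composite is
$$\widehat m(x)=\sum_{i,j}\omega_{ij}\,\widehat m_i(x;\tau_{ij}).$$
Put $u_{ij}=F^{-1}(\tau_{ij})$. A *design* consists of $M$, the shares, the levels $\tau_{ij}\in(0,1)$ and the real weights $\omega_{ij}$. It is *matched* if
$$\sum_{i,j}\omega_{ij}=1,\qquad \sum_{i,j}\omega_{ij}u_{ij}=0.$$

A matched composite has the same leading bias as the full-sample local linear least squares estimator. Its leading variance is that of least squares multiplied by
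$$V=\sum_{i=1}^M\frac1{p_i}\sum_{j,l=1}^J\omega_{ij}\omega_{il}\,\frac{\tau_{ij}\wedge\tau_{il}-\tau_{ij}\tau_{il}}{f(u_{ij})f(u_{il})},$$
when $\operatorname{Var}\varepsilon=1$ (Chen and Lin, 2022, Theorem 2). We call $1/V$ the *efficiency*. It is the ratio of equivalent sample sizes, and the ratio of optimized asymptotic mean square errors is $V^{-4/5}$.

Let $E_J(F)$ be the supremum of $1/V$ over matched designs. Let $E^c_J(F)$ be the supremum over those in which all batches use the same $J$ levels.

### 2.3 Weights and quantile levels as step functions

For $r=0,1$, put $L_r(\psi)=\int u^rf(u)\,d\psi(u)$. Associate with batch $i$ the centred step function
$$\psi_i(u)=\frac1{p_i}\sum_{j}\omega_{ij}\,\frac{\tau_{ij}-1\{u\le u_{ij}\}}{f(u_{ij})}.$$
Then $V=\sum_ip_i\mathbb E\psi_i(\varepsilon)^2$, and matching means that $\sum_ip_iL_0(\psi_i)=1$ and $\sum_ip_iL_1(\psi_i)=0$. Every family of centred functions in $\mathcal S_J$ arises in this way. Centring, and then maximizing over a common scalar factor, shows that
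$$E_J(F)=\sup\Big\{\sum_ip_i\big(2L_0(\psi_i)-\mathbb E\psi_i^2\big):\ \psi_i\in\mathcal S_J,\ \sum_ip_iL_1(\psi_i)=0\Big\}.\tag{1}$$
With common levels, $\sum_ip_i\psi_i$ lies in $\mathcal S_J$. By convexity, $E_J^c(F)$ is therefore given by (1) with $M=1$.

For $t\in\mathbb R$, let $\varphi_t(u)=(1+tu)f(u)$, with the convention $\varphi_t(\pm\infty)=0$. Define
$$I_J(t)=\sup_{\psi\in\mathcal S_J}\Big\{2\int\varphi_t\,d\psi-\mathbb E\psi^2\Big\}
=\sup_{u_1<\dots<u_J}\sum_{j=0}^J\frac{\{\varphi_t(u_{j+1})-\varphi_t(u_j)\}^2}{F(u_{j+1})-F(u_j)},\tag{2}$$
where $u_0=-\infty$ and $u_{J+1}=\infty$. The second form follows by summation by parts. Equivalently, $I_J(t)$ is the supremum of $(\int\varphi_t\,d\psi)^2/\operatorname{Var}\psi(\varepsilon)$ over nonconstant $\psi\in\mathcal S_J$.

## 3 Theoretical Properties

### 3.1 Regularity conditions

**Assumption 1.** The law $F$ has mean $0$, variance $1$, and a strictly positive, continuously differentiable density.

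Let $\mathcal F$ be the class of these laws, and put
$$e_J=\inf_{F\in\mathcal F}E_J(F),\qquad e_J^c=\inf_{F\in\mathcal F}E_J^c(F).$$

**Remark 1.** We do not assume symmetry, unimodality, finite Fisher information or higher moments. Chen and Lin also require $f'$ to be bounded. All our examples of sharpness satisfy this, so the results hold for their class too.

### 3.2 The optimal designs

The first theorem describes what varying the levels achieves for a given law.

**Theorem 1.** *Let $F\in\mathcal F$ and $J\ge1$.*

*(i) $E_J(F)=\min_tI_J(t)$. If $F$ is symmetric, then $E_J(F)=I_J(0)$.*

*(ii) For every matched design there is a matched design with at most two batches and no larger $V$.*

*(iii) $E_J^c(F)\le E_J(F)\le E_{J+6}^c(F)$.*

**Remark 2.** Unequal batch sizes are inessential. Given a two-batch design and $M\ge2$ equal batches, assign $\lceil(M-1)p_i\rceil$ of them to the $i$th set of levels, and divide the weights equally. This uses at most $M$ batches and multiplies $V$ by at most $M/(M-1)$.

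### 3.3 Worst-case asymptotic relative efficiency

The next theorem is the main result.

**Theorem 2.** *We have*
$$\lim_{J\to\infty}J^2(1-e_J)=\lim_{J\to\infty}J^2(1-e^c_J)=\frac{\sqrt3\,\pi}2.$$
*If $F_J\in\mathcal F$ and $J^2\{1-E_J(F_J)\}\to\sqrt3\pi/2$, then $F_J$ converges weakly to $N(0,1)$.*

Thus the number of levels per machine needed to guarantee efficiency $1-\delta$ is asymptotic to $\{\sqrt3\pi/(2\delta)\}^{1/2}$ as $\delta\to0$.

**Remark 3.** The asymmetric competitors in the proof are the gamma laws of shape $k>0$ and their degenerate limit $k=0$. For these, the loss constant is at most
$$\frac{\sqrt3\,\pi}{2}\cdot\frac{\Gamma\big(\frac{k+2}3\big)^2}{\Gamma\big(\frac{k+1}3\big)\,\Gamma\big(\frac{k+3}3\big)}.\tag{3}$$
The normal law is the worst because $\Gamma$ is strictly log-convex.

### 3.4 A small number of quantile levels

With one level per machine, the guarantee depends entirely on letting the levels differ.

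**Theorem 3.** *We have $e_1=\pi^2/4-2=0.4674\ldots$, whereas $e_1^c=0$.*

**Remark 4.** The bound $I_1(0)\ge\pi^2/4-2$ is an immediate consequence of the arcsine transformation, and we claim no novelty for it. The content of Theorem 3 is that the bound holds for every $t$, so that it survives the bias correction.

For general $J$, put $\gamma=\pi/(2J+2)$ and
$$B_J=\Big(\sqrt{\gamma(\tan\gamma-\gamma)}+\sqrt{2\gamma/\sin2\gamma}\Big)^{-2}.$$

**Theorem 4.** *For every $F\in\mathcal F$ and $J\ge1$, we have $I_J(0)\ge B_J$. In particular, $E_J(F)\ge B_J$ for every symmetric $F\in\mathcal F$.*

**Remark 5.** For the slopes of a linear model with i.i.d. errors, no bias constraint is needed. The efficiency of optimally combined quantile regressions is then the sum in (2) at $t=0$ (Koenker, 1984; Zhao and Xiao, 2014). In that setting Theorem 4 covers asymmetric errors as well.

## 4 Practical Implementation

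For symmetric errors, the bound $B_J$ is achieved without any optimization. Put
$$A_0=\frac{\tan\gamma}\gamma-1,\qquad A_1=\frac1{\gamma\sin\gamma\cos\gamma},\qquad\beta=(A_0/A_1)^{1/4}.$$
For an even number $M$ of equal batches, proceed as follows.

1. Pair the batches. Give the two members of each pair the shifts $U$ and $1-U$, drawn independently for different pairs. Call the shifts $U_i$.
2. Compute $\vartheta_{ij}=-J\gamma+2\gamma(j-1+U_i)$, and solve
$$\frac{\beta u_{ij}}{\sqrt{1+\beta^2u_{ij}^2}}=\tan\gamma\,\tan\vartheta_{ij}.$$
3. Use the levels $\tau_{ij}=F(u_{ij})$. Take weights that sum to one and are proportional to
$$f(u_{ij})\{\tan(\vartheta_{ij}+\gamma)-\tan(\vartheta_{ij}-\gamma)\}.$$

The weights are positive, and the design is matched by symmetry. The proof of Theorem 4 and the law of large numbers give $\lim_{M\to\infty}1/V\ge B_J$ almost surely.

Like the efficiency analysis of Chen and Lin, our results concern levels and weights tuned to the true $F$. In applications $F$ and $f$ are replaced by pilot estimates, whose effect is not analysed here.

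## 5 Numerical analyses

The table gives $B_J$, rounded down, and the efficiency under normal errors, rounded up. The latter is obtained from the quantization errors of Max (1960).

| $J$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| $B_J$ | 0.361 | 0.622 | 0.761 | 0.838 | 0.884 | 0.956 |
| $E_J(N(0,1))$ | 0.637 | 0.810 | 0.883 | 0.921 | 0.943 | 0.978 |

The worst case over symmetric laws lies between the two rows. For $J=5$, the value in the simulations of Chen and Lin, the guaranteed ratio of mean square errors is $B_5^{4/5}>0.90$. Theorem 3 shows that the normal law is not least favourable when $J=1$. We have not determined $e_J$ exactly for any fixed $J\ge2$.

## Appendix A. Lemmas and Proofs

We use three published results.

**(F1)** Every point in the convex hull of a connected subset of $\mathbb R^2$ is a convex combination of two points of that subset (the Fenchel–Bunt theorem; see Eggleston, 1958).

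**(F2)** Given $k\ge2$ nonatomic probability measures on a circle and $p\in[0,1]$, some union of at most $k-1$ arcs has measure $p$ under each of them (Stromquist and Woodall, 1985).

**(F3)** Suppose that $\varepsilon$ has density $f$ and a finite moment of order above two. The least mean square error of a quantizer with $N$ values is then asymptotic to $(\int f^{1/3})^3/(12N^2)$ (Graf and Luschgy, 2000, Theorem 6.2).

The first lemma turns the case $t\ne0$ into a scale problem.

**Lemma 5.** *Let $F\in\mathcal F$ and $t\neq0$. Put*
$$c=\mathbb E(1+t\varepsilon)_+,\qquad Z=(1+t\varepsilon)_+/c,\qquad b=(\operatorname{Var}Z)^{1/2}.$$
*Let $g$ be the density of $Z$ on $(0,\infty)$, and put*
$$K_J=\sup_\chi\frac{\big(\int zg(z)\,d\chi(z)\big)^2}{\operatorname{Var}\chi(Z)},$$
*where $\chi\in\mathcal S_J$ is nonconstant and has all its jumps in $(0,\infty)$. Then $0<b\le|t|$ and $I_J(t)\ge t^2K_J$.*

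*Proof.* We have $c\ge1$ and $\mathbb E(1+t\varepsilon)_+^2\le1+t^2$, so $b^2\le t^2$. Also $b>0$, since $f$ is positive. At $z=(1+tu)/c>0$ we have $\varphi_t(u)=|t|\,zg(z)$. Now use $\psi(u)=\chi((1+tu)/c)$ in the ratio form of (2). ∎

A *rounding* of an interval is a random right-continuous step function $q$ on it such that $\mathbb Eq(y)=y$ for all $y$. We require its total variation to have a nonrandom bound. Its *noise* is $v(y)=\operatorname{Var}q(y)$.

**Lemma 6.** *Let $N\ge1$.*

*(a) The interval $(-N^2,N^2)$ has a rounding with at most $4N$ jumps and*
$$v(y)\le60N^{-2}\big(|y|^{3/2}+|y|^3\big)+N^{-4}|y|.$$

*(b) An interval of length $\ell$ has a rounding with at most $N$ interior jumps and $v\equiv\ell^2/(12N^2)$.*

*Proof.* (a) Use the grid formed by $0$ and the points $\pm(j/N)^4$ and $\pm(N/j)^2$, $1\le j\le N$. On a cell $[y',y'')$, put $q(y)=y'$ if $y<y'+U(y''-y')$, and $q(y)=y''$ otherwise. This is unbiased. It has one jump in each cell and none at the grid points, and
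$$v(y)=(y-y')(y''-y)\le(y''-y')^2/4.$$
In the two cells adjacent to zero, $v(y)\le N^{-4}|y|$. For $j\ge1$ we have
$$(j+1)^4-j^4\le15j^3,\qquad j^{-2}-(j+1)^{-2}\le6(j+1)^{-3}.$$
Hence any other cell containing $y$ has length at most $15|y|^{3/4}/N$ if it lies in $[-1,1]$, and at most $6|y|^{3/2}/N$ otherwise.

(b) Round to the nearest point of $(\ell/N)(U+\mathbb Z)$. The error is uniform on an interval of length $\ell/N$ centred at zero. ∎

### A.1 Proof of Theorem 1

(i) Let
$$\mathcal A=\{(L_1(\psi),\,2L_0(\psi)-\mathbb E\psi^2):\psi\in\mathcal S_J\},\qquad G(s)=\sup\{y:(s,y)\in\operatorname{conv}\mathcal A\}.$$
The function $G$ is concave. It is nowhere $-\infty$, because $L_1$ takes every real value. By (1), $G(0)=E_J(F)$.

Averaging in (2) gives $E_J(F)\le I_J(t)$ for every $t$. This proves the first claim if $G(0)=\infty$. Otherwise $G(s)+G(-s)\le2G(0)$ shows that $G$ is finite everywhere. It therefore has a supporting line at zero, say $G(s)\le G(0)-2ts$. For this $t$ we get $I_J(t)\le G(0)$.

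The function $I_J$ is convex, being a supremum of affine functions. If $F$ is symmetric, replacing $\psi(u)$ by $-\psi(-u)$ shows that $I_J$ is even. Its minimum is then at zero.

(ii) Scaling $\psi$ joins each point of $\mathcal A$ to the origin, so $\mathcal A$ is connected. A matched design, after scaling, gives the point $(0,1/V)$ of $\operatorname{conv}\mathcal A$. By (F1), two step functions give the same point. Centring and rescaling them gives a matched design of efficiency at least $1/V$.

(iii) The first inequality is clear. For the second, take $\psi_1,\psi_2\in\mathcal S_J$ and $p\in[0,1]$ with $pL_1(\psi_1)+(1-p)L_1(\psi_2)=0$. By (ii), it suffices to find $\psi\in\mathcal S_{J+6}$ with $L_1(\psi)=0$ whose objective in (1) is at least that of this mixture.

Choose an interval $(u_-,u_+)$ containing all jumps of $\psi_1$ and $\psi_2$. For $r=0,1$, define
$$s_r(u)=\begin{cases}-u_-^rf(u_-)/F(u_-),&u<u_-,\\ -(u^rf(u))'/f(u),&u_-\le u\le u_+,\\ u_+^rf(u_+)/\{1-F(u_+)\},&u>u_+.\end{cases}$$
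Integration by parts gives $L_r(\psi)=\mathbb E(s_r\psi)$ for every step function that is constant on each of the two outer half-lines. Consider the finite signed measures
$$d\nu_1=\{2s_0(\psi_1-\psi_2)-\psi_1^2+\psi_2^2\}\,dF,\qquad d\nu_2=s_1(\psi_1-\psi_2)\,dF.$$

Insert a unit interval into the line at each point where $\psi_1$ or $\psi_2$ jumps, and join $\pm\infty$ to form a circle. Let $N_i$ be Lebesgue measure on the intervals inserted at the jumps of $\psi_i$. Put
$$\nu_3=N_1-N_2,\qquad \nu_0=F+|\nu_1|+|\nu_2|+|\nu_3|.$$
Apply (F2) to the normalizations of $\nu_0$ and $\nu_0+\nu_l$, $l=1,2,3$. We obtain a union $S$ of at most three arcs such that each $\nu_l(S)$ is $p$ times the total mass of $\nu_l$.

On the original line, let $\psi=\psi_1$ on $S$ and $\psi=\psi_2$ off $S$. The identities for $\nu_1$ and $\nu_2$ show that $\mathbb E(2s_0\psi-\psi^2)$ equals the objective of the mixture, and that $\mathbb E(s_1\psi)=0$.

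Each of the at most six endpoints of $S$ accounts for at most one jump of $\psi$. Any other jump is a jump of $\psi_1$ whose inserted interval lies in $S$, or a jump of $\psi_2$ whose inserted interval lies outside $S$. By the identity for $\nu_3$, the number of these is at most
$$N_1(S)+N_2(S^c)=p\|N_1\|+(1-p)\|N_2\|\le J,$$
where $\|N_i\|$ is the total mass.

Finally, replace $\psi$ on each outer half-line by its conditional mean there. This preserves $\mathbb E(s_r\psi)$, and increases neither $\mathbb E\psi^2$ nor the number of jumps. The resulting function has the required properties. ∎

### A.2 Proof of Theorem 2

For the normal law, $L_0(\psi)=\mathbb E\{\varepsilon\psi(\varepsilon)\}$. Theorem 1(i) and (F3) give
$$E_J(N(0,1))=1-\inf_{\psi\in\mathcal S_J}\mathbb E\{\varepsilon-\psi(\varepsilon)\}^2=1-\frac{\sqrt3\pi/2+o(1)}{J^2},$$
since $(\int f^{1/3})^3=6\sqrt3\pi$. This bounds $e_J$ from above.

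For the lower bound, take any sequence $F_J\in\mathcal F$ with $E_J(F_J)\le1$ and $J\to\infty$. Let $t=t_J$ attain the minimum in Theorem 1(i). We mostly suppress the index $J$.

**Step 0: a common normalization.** If $t=0$, put $\alpha=1$, $\kappa=0$, $\mu=F_J$ and $I=I_J(0)$. Otherwise use Lemma 5, and put
$$\alpha=\frac1{1+b^2},\quad\kappa=\frac b{\sqrt{1+b^2}},\quad W=\frac{Z-1}{b\sqrt{1+b^2}},\quad\mu=\frac{\operatorname{law}(W)}{\alpha},\quad I=b^2K_J.$$
In both cases $I\le E_J(F_J)\le1$ and $\alpha+\kappa^2=1$.

Let $a(w)=\alpha+\kappa w$, so that $a(W)=\alpha Z$ when $t\ne0$. The measure $\mu$ has mass $1/\alpha$ and is carried by $\{a\ge0\}$. It has a continuous density $\mu'$ on $\{a>0\}$, and
$$\int w\,d\mu=0,\qquad\int w^2d\mu=\int a\,d\mu=1,\qquad\int|w|\,d\mu\le3.\tag{4}$$
For the last bound, Cauchy–Schwarz gives $\alpha^{-1/2}$, and $\kappa|w|\le a+\alpha$ gives $2/\kappa$. One of these is below $3$.

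Set $a\mu'=0$ on $\{a\le0\}$. Every right-continuous $\psi\in\mathcal S_J$ satisfies
$$\Big(\int a\mu'\,d\psi\Big)^2\le I\int\psi^2d\mu,\qquad\text{hence}\qquad 2\int a\mu'\,d\psi-\int\psi^2d\mu\le I.\tag{5}$$
For $t=0$ this follows from (2). For $t\ne0$, jumps in $\{a\le0\}$ can be deleted without changing either integral. Then (5) follows from the definition of $K_J$, because $a\mu'=b\sqrt{1+b^2}\,zg(z)$. Taking indicators in (5) shows that $a\mu'$ is bounded.

Let $\Phi$ be a bounded $C^1$ function with $\Phi'>0$. Let $q$ be a rounding of its range with at most $J$ jumps. The random measure $d(q\circ\Phi)$ has mean $d\Phi$. Taking expectations in (5) therefore gives
$$I\ge D(\Phi)-\int v(\Phi)\,d\mu,\qquad\text{where } D(\Phi)=\int(2a\Phi'-\Phi^2)\,d\mu.\tag{6}$$

Pass to a subsequence along which $\kappa\to\kappa_*\in[0,1]$. Put $\alpha_*=1-\kappa_*^2$ and $a_*(w)=\alpha_*+\kappa_*w$.

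**Step 1: a truncated fourth moment is bounded.** Define
$$\Phi_T(w)=\frac{w}{\sqrt{1+w^2/T^2}},\qquad H_T=\int w^2\Phi_T^2\,d\mu<\infty.$$
Then $|\Phi_T|\le\min(|w|,T)$, and
$$w^2-\Phi_T^2=\frac{w^2\Phi_T^2}{T^2},\qquad\Phi_T'=\Big(1-\frac{\Phi_T^2}{T^2}\Big)^{3/2}\ge1-\frac{3\Phi_T^2}{2T^2}.$$
By (4) and Cauchy–Schwarz,
$$\int a\Phi_T^2\,d\mu\le1+\sqrt{H_T},\qquad\int|\Phi_T|^3d\mu\le\sqrt{H_T},\qquad\int|\Phi_T|^{3/2}d\mu\le\sqrt3.$$
Consequently,
$$T^2\{D(\Phi_T)-1\}\ge H_T-3\sqrt{H_T}-3\ge-6.\tag{7}$$

Apply (6) to $\Phi_J$, using Lemma 6(a) with $N=\lfloor J/4\rfloor$. For large $J$ we have $N^2\ge2J$, and we obtain
$$0\ge J^2(I-1)\ge H_J-C\big(1+\sqrt{H_J}\big).$$
Thus $H_J\le C$. For $R\ge1$ we have $|\Phi_{RJ}|\le R|\Phi_J|$, so
$$H_{RJ}\le CR^2.\tag{8}$$

**Step 2: the limit is normal or gamma.** Let $\eta$ be smooth, with $\eta(0)=0$ and $\eta'$ bounded. Write $\Phi=\Phi_J$ and $\widetilde\Phi=\Phi\pm\eta(\Phi)/J$. For large $J$ we have $\widetilde\Phi'>0$ and $|\widetilde\Phi|\le2|\Phi|$. Using the same rounding in (6), together with (8), gives $D(\widetilde\Phi)\le1+O(J^{-2})$. On the other hand,
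$$D(\widetilde\Phi)=D(\Phi)\pm\frac2J\int\{a\Phi'\eta'(\Phi)-\Phi\eta(\Phi)\}\,d\mu-\frac1{J^2}\int\eta(\Phi)^2d\mu.$$
The last integral is at most $\|\eta'\|_\infty^2$. Using (7) and both signs, we find that the first integral is $O(1/J)$.

The probability measures $d\lambda=a\,d\mu$ form a tight sequence, since $\int|w|\,d\lambda\le4$. The function $\Phi'\eta'(\Phi)-\eta'$ is uniformly bounded and tends to zero locally uniformly. Its $\lambda$-integral therefore tends to zero. Also,
$$|\Phi\eta(\Phi)-w\eta(w)|\le2\|\eta'\|_\infty|w|\,|w-\Phi|\le2\|\eta'\|_\infty(w^2-\Phi^2),$$
and $\int(w^2-\Phi^2)\,d\mu=H_J/J^2\to0$. We arrive at the Stein-type relation
$$\int(a\eta'-w\eta)\,d\mu\longrightarrow0.\tag{9}$$

Put $\Lambda_J(\xi)=\int e^{i\xi w}d\lambda$ and $\Xi_J(\xi)=\int we^{i\xi w}d\mu$. Then $|\Xi_J|\le3$ and
$$\Lambda_J(\xi)=1+i\alpha\int_0^\xi\Xi_J(s)\,ds+\kappa\,\Xi_J(\xi).$$
Apply (9) to $\sin\xi w$ and $\cos\xi w-1$, and use $\int w\,d\mu=0$. This gives $\Xi_J(\xi)-i\xi\Lambda_J(\xi)\to0$. By dominated convergence, the characteristic function of any weak limit of the measures $\lambda$ satisfies
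$$(1-i\kappa_*\xi)\Lambda(\xi)=1-\alpha_*\int_0^\xi s\Lambda(s)\,ds.$$
Differentiation gives a linear first-order equation with $\Lambda(0)=1$, so the solution is unique. It is $e^{-\xi^2/2}$ if $\kappa_*=0$, and otherwise
$$\Lambda(\xi)=e^{-i\xi\alpha_*/\kappa_*}(1-i\kappa_*\xi)^{-1/\kappa_*^2}.$$

Hence $\lambda$ converges weakly to a law with density $a_*\rho$ on $\{a_*>0\}$. If $\kappa_*=0$, then $\rho$ is the standard normal density. Otherwise put $k=\kappa_*^{-2}-1\ge0$. Then
$$\rho(w)=\frac{y^{k-1}e^{-y}}{\kappa_*^3\,\Gamma(k+1)}\qquad\text{at }w=\kappa_*(y-k),\quad y>0.\tag{10}$$
In every case, including $k=0$, direct integration gives $\int w^2\rho(w)\,dw=1$.

**Step 3: a nearly optimal rounding.** Fix $R\ge1$ and $\delta\in(0,1)$, and now write $\Phi=\Phi_{RJ}$. Fix a bounded interval $P=[y_-,y_+)$ whose closure lies in $\{a_*>0\}$. Split $P$ into $r$ half-open intervals $P_l$ of equal length $\ell$, and put
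$$\rho_l=\int_{P_l}\rho,\qquad\Sigma=\sum_{l=1}^r(\ell^2\rho_l)^{1/3},\qquad\zeta=1-\int_Pw^2\rho(w)\,dw.$$
The increasing functions $\Phi$ tend to the identity, and $a\to a_*$, both locally uniformly. Step 2 and (4) therefore give
$$\mu\{\Phi\in P_l\}\to\rho_l,\qquad\int_{\{\Phi\notin P\}}w^2\,d\mu\to\zeta.\tag{11}$$

On $P_l$, use Lemma 6(b) with
$$N_l=\big\lfloor(1-\delta)J(\ell^2\rho_l)^{1/3}/\Sigma\big\rfloor.$$
Outside $P$, use Lemma 6(a) with $N=\lfloor\delta J/5\rfloor$. For large $J$ this defines a rounding of $(-RJ,RJ)$. Its number of jumps is at most
$$(1-\delta)J+(r+1)+4\delta J/5\le J.$$

By (11),
$$J^2\int_{\{\Phi\in P\}}v(\Phi)\,d\mu\longrightarrow\frac{\Sigma^3}{12(1-\delta)^2}.$$
By Cauchy–Schwarz, (4), (8) and (11),
$$\limsup\int_{\{\Phi\notin P\}}\big(|\Phi|^{3/2}+|\Phi|^3\big)\,d\mu\le CR\sqrt\zeta.$$
The term $N^{-4}|y|$ in Lemma 6(a) contributes $O(J^{-4})$, by (4). Thus (6) and (7) give
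$$\limsup J^2(1-I)\le\frac6{R^2}+\frac{\Sigma^3}{12(1-\delta)^2}+\frac{CR\sqrt\zeta}{\delta^2}.$$

First let $r\to\infty$, so that $\Sigma\to\int_P\rho^{1/3}$. Next let $P$ increase to $\{a_*>0\}$, so that $\zeta\to0$. Finally let $\delta\to0$ and $R\to\infty$. Since $I\le E_J(F_J)$, we obtain
$$\limsup J^2\{1-E_J(F_J)\}\le\limsup J^2(1-I)\le\frac1{12}\Big(\int\rho^{1/3}\Big)^3.\tag{12}$$

**Step 4: comparison of the constants.** If $\kappa_*=0$, the right side of (12) is $\sqrt3\pi/2$. Otherwise (10) gives
$$\Big(\int\rho^{1/3}\Big)^3=\frac{3^{k+2}\,\Gamma\big(\frac{k+2}3\big)^3}{\Gamma(k+1)}.$$
Apply Gauss's formula
$$\Gamma(z)\Gamma(z+\tfrac13)\Gamma(z+\tfrac23)=2\pi\,3^{1/2-3z}\,\Gamma(3z)$$
at $z=(k+1)/3$. The right side of (12) becomes (3). By strict log-convexity of $\Gamma$, this is strictly smaller than $\sqrt3\pi/2$.

Now choose $F_J$ with $E_J(F_J)\le\min(1,e_J+J^{-3})$. Every subsequence has a further subsequence to which (12) applies. Hence $J^2(1-e_J)\to\sqrt3\pi/2$. Theorem 1(iii) gives $e_{J-6}\le e_J^c\le e_J$, which proves the second limit.

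**Step 5: least favourable sequences.** Suppose that $J^2\{1-E_J(F_J)\}\to\sqrt3\pi/2$. By (12) and Step 4, $\kappa\to0$ and $I\to1$. By Step 2, the probability measures $\alpha\mu$ converge weakly to $N(0,1)$. This settles the indices with $t=0$.

Along the remaining indices, $b\to0$. Lemma 5 and $I_J(t)\le1$ give $I\le b^2/t^2\le1$. Hence $b/|t|\to1$ and $t\to0$. Moreover,
$$1\le c\le1+t^2/4,\qquad \mathbb P(1+t\varepsilon\le0)\le t^2.$$
It follows that $W=\operatorname{sign}(t)\,\varepsilon+o_p(1)$. Since the normal law is symmetric, $F_J$ converges weakly to it. ∎

### A.3 Proof of Theorem 3

Let $\Theta$ have density $\frac12\cos\theta$ on $(-\pi/2,\pi/2)$. Then
$$c_0:=\operatorname{Var}\Theta=\frac{\pi^2}4-2,\qquad\mathcal M(s):=\mathbb Ee^{s\Theta}=\frac{\cosh(\pi s/2)}{1+s^2}.$$

**An inequality for $\mathcal M$.** We first show that
$$\mathcal M(2s)/\mathcal M(s)^2\ge1+c_0s^2\qquad\text{for all }s.\tag{13}$$
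Put $x=s^2$. The product formula for the hyperbolic cosine gives
$$\frac{(1+x)^2}{\cosh^2(\pi s/2)}=\prod_{j\ge2}\Big(1+\frac x{(2j-1)^2}\Big)^{-2}=\mathbb Ee^{-xS}.$$
Here $S=\sum_{j\ge2}Y_j/(2j-1)^2$, where the $Y_j$ are independent gamma variables with shape $2$ and scale $1$. We have
$$\mathbb ES=c_0,\qquad \mathbb ES^2=c_0^2+2(\pi^4/96-1)=0.2478\ldots<\tfrac14.$$
Hence $\mathbb Ee^{-xS}\le1-c_0x+x^2/8$. It follows that
$$\frac{\mathcal M(2s)}{\mathcal M(s)^2}=\frac{2(1+x)^2-\mathbb Ee^{-xS}}{1+4x}\ge\frac{1+(4+c_0)x+\frac{15}8x^2}{1+4x}\ge1+c_0x,$$
because $4c_0=\pi^2-8<15/8$.

**The lower bound.** By Theorem 1(i), it suffices to prove $I_1(t)\ge c_0$ whenever $I_1(t)$ is finite.

For $t=0$, (2) gives $f^2\le I_1(0)F(1-F)$. The variable $\arcsin\{2F(\varepsilon)-1\}$ has the law of $\Theta$. It is a Lipschitz function of $\varepsilon$ with constant $I_1(0)^{1/2}$. Comparing variances gives $c_0\le I_1(0)$.

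For $t\ne0$, use Lemma 5. Let $G$ be the distribution function of $Z$, and put $s=K_1^{-1/2}$. Then
$$s\,zg(z)\le\sqrt{G(z)\{1-G(z)\}}\qquad\text{for }z>0.$$
Put $Q(\theta)=G^{-1}((1+\sin\theta)/2)$, so that $Q(\Theta)$ has the law of $Z$. The function $Q$ vanishes on an initial interval. After that interval it satisfies $(\log Q)'\ge s$. Hence $r(\theta)=Q(\theta)e^{-s\theta}$ is nonnegative and nondecreasing.

Let $\mathbb E_s$ denote expectation under the law of $\Theta$ tilted by $e^{s\Theta}/\mathcal M(s)$. Then $1=\mathbb EZ=\mathcal M(s)\,\mathbb E_sr$. Nondecreasing functions of $\Theta$ have nonnegative covariance, so
$$1+b^2=\mathcal M(s)\,\mathbb E_s(r^2e^{s\Theta})\ge\mathcal M(2s)\,\mathbb E_sr^2\ge\frac{\mathcal M(2s)}{\mathcal M(s)^2}.$$
By (13), $b^2\ge c_0s^2$. Therefore $I_1(t)\ge t^2K_1\ge b^2/s^2\ge c_0$.

**Sharpness.** The law of $\Theta$ satisfies $f=\sqrt{F(1-F)}$. By Jensen's inequality, its convolution with $N(0,\delta^2)$ satisfies $f\le\sqrt{F(1-F)}$. After standardization, this convolution belongs to $\mathcal F$ and has $I_1(0)\le c_0+\delta^2$. Hence $e_1=c_0$.

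A single common level is matched only if it equals $F(0)$. Thus
$$E_1^c(F)=\frac{f(0)^2}{F(0)\{1-F(0)\}}.$$
For the equal mixture of $N(\pm\sqrt{1-\delta^2},\delta^2)$, this tends to zero with $\delta$. ∎

### A.4 Proof of Theorem 4

Use $A_0$, $A_1$ and $\beta$ from Section 4, and define
$$\vartheta(u)=\arctan\frac{\beta u\cot\gamma}{\sqrt{1+\beta^2u^2}}.$$
This is an increasing map of $\mathbb R$ onto $(-J\gamma,J\gamma)$, because $J\gamma=\pi/2-\gamma$. Let $\widehat\vartheta(u)$ be the point of $2\gamma(U+\mathbb Z)$ nearest to $\vartheta(u)$, and put $\psi_U=\tan\widehat\vartheta$. Then $\psi_U$ is nondecreasing and belongs to $\mathcal S_J$. Up to a relabelling of the uniform shift, its jumps are those used in Section 4.

For each $u$, the difference $\widehat\vartheta(u)-\vartheta(u)$ is uniform on $(-\gamma,\gamma)$. Therefore
$$\mathbb E_U\psi_U(u)=\frac1{2\gamma}\log\frac{\cos(\vartheta-\gamma)}{\cos(\vartheta+\gamma)}=\frac{\operatorname{arsinh}(\beta u)}\gamma,$$
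$$\mathbb E_U\psi_U(u)^2=\frac{\tan(\vartheta+\gamma)-\tan(\vartheta-\gamma)}{2\gamma}-1=A_0+A_1\beta^2u^2.$$
Tonelli's theorem and Jensen's inequality give
$$\mathbb E_UL_0(\psi_U)=\frac\beta\gamma\,\mathbb E(1+\beta^2\varepsilon^2)^{-1/2}\ge\frac\beta{\gamma\sqrt{1+\beta^2}}.$$

Insert $s\psi_U$ in (2) with $t=0$, average over $U$, and maximize over the scalar $s$. Since $\beta^2=\sqrt{A_0/A_1}$, this yields
$$I_J(0)\ge\frac{\beta^2}{\gamma^2(1+\beta^2)(A_0+A_1\beta^2)}=\frac1{\gamma^2(\sqrt{A_0}+\sqrt{A_1})^2}=B_J.$$
The statement for symmetric laws follows from Theorem 1(i). ∎
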